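\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\I}{\mathbb I}
\newcommand{\QW}{\mathcal{QW}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\bX}{\mathbf X}
\newcommand{\mm}{\mathbf m}
\newcommand{\sH}{\mathsf H}
\newcommand{\Bary}{\mathrm{Bar}_\tau}
\newcommand{\smat}[1]{\left(\begin{smallmatrix}#1\end{smallmatrix}\right)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

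\title{Quantum Wasserstein Barycenters of Gaussian States:\\ Classification, Sharp Rigidity, and Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a necessary and sufficient condition for finitely many bosonic Gaussian states to have a unique $2$-quantum Wasserstein barycenter among all quantum states. The result covers the quantum-state and the quantum-channel formulations. It completes the rigidity theorem of Gerolin and Lin, which assumes that one input is faithful.

The condition asks that one of $N$ subspaces of phase space be trivial, where $N$ is the number of inputs. These subspaces are read off from a maximal-rank solution of the finite-dimensional covariance problem. If the condition fails, the barycenters form an infinite-dimensional set, which we describe. Uniqueness of the optimal covariance implies uniqueness of the state for two inputs, but not for three or more. We also obtain a sufficient condition stated in terms of the inputs alone, and an explicit classification for products of thermal states.

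Finally, whenever the barycenter is unique, it is H\"older stable in trace norm under arbitrary, possibly non-Gaussian, perturbations of the inputs. In the quantum-state formulation no single H\"older exponent works for all families, even if every input is faithful.
\end{abstract}

{\footnotesize\tableofcontents}

\section{Introduction}

In this paper we determine when the quantum Wasserstein barycenter of Gaussian states is unique. Let $m,N\in\mathbb N$, $[N]:=\{1,\dots,N\}$ and $\cH:=L_2(\R^m)$. Let $\mathbf R=(R_1,\dots,R_{2m})$ be the canonical observables on $\cH$, in units with $\hbar=1$, so that
\[
[R_j,R_k]=i\Omega_{jk},\qquad \Omega:=\bigoplus_{j=1}^m\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
A sign $\tau\in\{\pm1\}$ selects the transport model. For $\tau=+1$, the quantum-state formulation of Golse--Mouhot--Paul~\cite{GMP}, the coupling set $\Gamma_\tau(\rho,\sigma)$ consists of the states on $\cH\otimes\cH$ with marginals $\rho,\sigma$, and $R_j^{(\tau)}:=R_j$. For $\tau=-1$, the quantum-channel formulation of De Palma--Trevisan~\cite{DPT}, it consists of the states on $\cH\otimes\cH^*$ with marginals $\rho,\sigma^\top$, and $R_j^{(\tau)}:=R_j^\top$. In both cases
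\[
\QW_{2,\tau}^2(\rho,\sigma):=\inf_{\pi\in\Gamma_\tau(\rho,\sigma)}\Tr\bigl(C^{(\tau)}\pi\bigr),
\qquad
C^{(\tau)}:=\sum_{j=1}^{2m}\bigl(R_j\otimes\I-\I\otimes R_j^{(\tau)}\bigr)^2 .
\]
Given input states $\sigma_1,\dots,\sigma_N$ and weights $\alpha_s>0$ with $\sum_s\alpha_s=1$, a \emph{$2$-QW barycenter} is a minimizer, over all states $\rho$ on $\cH$, of
\begin{equation}\label{eq:F}
\cF(\rho):=\sum_{s=1}^N\alpha_s\,\QW_{2,\tau}^2(\rho,\sigma_s).
\end{equation}
We write $\Bary$ for the set of minimizers. This problem was introduced by Gerolin and Lin~\cite{GL} as a quantum version of the barycenters of Agueh and Carlier~\cite{AC}.

\medskip\noindent
\textbf{Gaussian inputs.} If all inputs are Gaussian, then a Gaussian barycenter exists and its covariance solves a semidefinite program \cite[Thm.~2.5]{GL}. The main theorem of that paper, \cite[Thm.~2.6]{GL}, says that there is no other barycenter if some input is faithful. Uniqueness also holds if all inputs are pure \cite[Lem.~5.26]{GL}, and it fails for a certain pair of two-mode inputs \cite[Ex.~5.31]{GL}. Thus the rigidity question posed in \cite{GL} was left open for general nonfaithful families. We answer it in the following form:
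\begin{quote}\itshape
For exactly which Gaussian families is the barycenter unique, and what are the barycenters of the remaining families?
\end{quote}

To our knowledge, \cite{GL} contains the only earlier results on this question. We use two ideas from its proof: complementary slackness in the covariance problem, and the factorization of vacuum modes when the uncertainty relation is saturated. For measures, Delon, Gozlan and Saint-Dizier~\cite{DGS} study barycenters of distributions living on different subspaces, and observe that nonuniqueness arises when only finitely many projections are prescribed. The construction of non-Gaussian measures with finitely many prescribed Gaussian projections is classical; see Manjunath--Parthasarathy~\cite{MP}. We adapt it to obtain the necessity of our condition. A similar dichotomy appears in tomography, where Kiukas and Schultz~\cite{KS} show that a finite set of Gaussian observables is informationally complete only if one of its members is.

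\subsection*{Main contributions and organization of the paper}

\noindent
\textbf{Sharp rigidity and classification.} Theorem~\ref{thm:main} gives a necessary and sufficient condition for uniqueness, for arbitrary Gaussian inputs and both values of $\tau$. Theorem~\ref{thm:all} describes all barycenters and all optimal couplings. Corollary~\ref{cor:inputs} gives a sufficient condition, much weaker than faithfulness, that can be checked without solving an optimization problem.

\smallskip\noindent
\textbf{Stability.} Theorem~\ref{thm:stab} shows that uniqueness always comes with a H\"older estimate in trace norm, which also controls the barycenters of nearby non-Gaussian inputs. This is new in the faithful case as well.

\smallskip\noindent
\textbf{Thermal inputs.} Corollary~\ref{cor:thermal} evaluates the condition for products of thermal states. It yields families with a unique optimal covariance and infinitely many barycenters, and a sharp temperature threshold for uniqueness in the quantum-channel formulation (Example~\ref{ex:threshold}).

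\smallskip\noindent
\textbf{Organization of the paper.} The results are stated in Section~\ref{sec:results}, and Section~\ref{sec:prelim} recalls the facts we need. Section~\ref{sec:class} proves the classification, Section~\ref{sec:stab} treats stability, and Section~\ref{sec:thermal} works out explicit families. The appendices contain two trace-norm estimates.

\section{Statement of the main results}\label{sec:results}

Fix $\tau\in\{\pm1\}$ and put $V:=\R^{2m}$. Unless stated otherwise, $\sigma_s$ is Gaussian with mean $\mm_s$ and covariance $\Sigma_s$. We set $\overline\mm:=\sum_s\alpha_s\mm_s$ and write $\chi_\rho(\xi):=\Tr(\rho\,e^{i\xi\cdot\mathbf R})$ for the characteristic function. Orthogonal complements are Euclidean, and ranges of complex matrices are taken over $\C$.

The \emph{mixed subspace} of the input $\sigma_s$ is
\[
M_s:=V\cap\Ran\bigl(\Sigma_s+\tfrac i2\Omega\bigr),
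\]
and $P_s$ denotes the orthogonal projection onto it. This subspace is spanned by the mixed modes in a Williamson decomposition of $\Sigma_s$. Thus $M_s=V$ exactly when $\sigma_s$ is faithful, and $M_s=\{0\}$ exactly when $\sigma_s$ is pure (Lemma~\ref{lem:support}).

For a tuple $\bX=(\Sigma,A_1,\dots,A_N)$ of real $2m\times2m$ matrices with $\Sigma$ symmetric, set
\[
G_s(\bX):=\begin{pmatrix}\Sigma+\frac i2\Omega&A_s\\A_s^\top&\Sigma_s+\frac{i\tau}2\Omega\end{pmatrix},
\qquad
J(\bX):=\Tr\Sigma+\sum_{s=1}^N\alpha_s(\Tr\Sigma_s-2\Tr A_s).
\]
The covariance problem of \cite{GL} is
\begin{equation}\label{eq:sdp}
J_{\min}:=\min\{J(\bX):G_s(\bX)\succeq0\text{ for all }s\in[N]\}.
\end{equation}
Let $\cO$ be its set of optimizers. We call $\overline\bX\in\cO$ \emph{maximal} if it maximizes $\sum_s\rank G_s$ on $\cO$. Fix such a tuple $\overline\bX=(\overline\Sigma,\overline A_1,\dots,\overline A_N)$, and let $\overline\rho$ be the Gaussian barycenter with mean $\overline\mm$ and covariance $\overline\Sigma$. Define
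\begin{equation}\label{eq:spaces}
\begin{aligned}
\cM_s&:=(V\oplus V)\cap\Ran G_s(\overline\bX),
& L_s&:=\{x\in V:(x,y)\in\cM_s\text{ for some }y\},\\
L&:=L_1\cap\dots\cap L_N,
& K_s&:=\{x\in L:(x,0)\in\cM_s\}.
\end{aligned}
\end{equation}
By \eqref{eq:range} below, these spaces do not depend on the choice of maximal optimizer. Informally, $L$ consists of the directions in which the barycenter carries classical noise in all $N$ couplings, and $K_s$ consists of those among them that input $s$ does not see.

\subsection{Gaussian inputs: uniqueness and classification}

\begin{theorem}[Sharp Gaussian rigidity]\label{thm:main}
For every family of Gaussian inputs,
\begin{equation}\label{eq:locus}
\{\xi\in V:\chi_\rho(\xi)=\chi_{\overline\rho}(\xi)\text{ for all }\rho\in\Bary\}=\bigcup_{s=1}^NK_s^\perp .
\end{equation}
Moreover, the following are equivalent:
\begin{itemize}
\item[(i)] the barycenter is unique among all quantum states;
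\item[(ii)] every barycenter is Gaussian;
\item[(iii)] $K_s=\{0\}$ for some $s\in[N]$.
\end{itemize}
If they fail, then $\Bary$ is infinite-dimensional. More precisely, for every $k\ge N$ there is a barycenter with smooth characteristic function whose moments agree with those of $\overline\rho$ up to order $k-1$ and differ at order $k$. In particular, for $N=2$, uniqueness among Gaussian states implies (i).
\end{theorem}

Here moments are symmetrically ordered, so they are given by the derivatives of $\chi_\rho$ at the origin.

\begin{theorem}[Description of all barycenters]\label{thm:all}
There are real symmetric matrices $T_s\succeq0$ such that
\begin{equation}\label{eq:T}
\sum_{s=1}^N\alpha_sT_s=\I,\quad
\cM_s=\{(x,T_sx):x\in L_s\},\quad
T_sL_s\subset M_s,\quad
\ker T_s\subset M_s^\perp .
\end{equation}
Let $\overline\pi_s\in\Gamma_\tau(\overline\rho,\sigma_s)$ be the Gaussian coupling with cross-covariance $\overline A_s$. A state $\rho$ is a barycenter if and only if $g:=\chi_\rho/\chi_{\overline\rho}$ satisfies, for every $s\in[N]$:
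\begin{itemize}
\item[(a)] $g=1$ on $\Ran T_s$;
\item[(b)] $(\xi,\zeta)\mapsto\chi_{\overline\pi_s}(\xi,\zeta)\,g(\xi+T_s\zeta)$ is the characteristic function of a state.
\end{itemize}
In that case $g$ is invariant under translations by $L^\perp$, and the state in (b) is the only optimal coupling of $\rho$ and $\sigma_s$.
\end{theorem}

\paragraph{Proof strategy.} Without faithfulness, \eqref{eq:sdp} has no strictly feasible point. Strict feasibility returns once the constraints are restricted to suitable subspaces, and a dual optimizer then supplies the matrices $T_s$. By maximality, every optimal coupling is supported in the support of $\overline\pi_s$, and this fixes $\chi_\rho$ on $K_s^\perp$. For the converse, we split off one classical Gaussian noise on $L$ from all the couplings at once. If every $K_s$ is nontrivial, the law of this noise can be changed without changing any input or the total cost.

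\begin{corollary}[A criterion on the inputs]\label{cor:inputs}
Suppose that, for some $s\in[N]$,
\begin{equation}\label{eq:angle}
\sum_{r\ne s}|P_rx|^2<|x|^2\qquad\text{for all nonzero }x\in M_s^\perp\cap\sum_{r\ne s}M_r .
\end{equation}
Then the barycenter is unique and Gaussian, for all weights and both values of $\tau$. This applies in particular if $M_s^\perp\cap\sum_{r\ne s}M_r=\{0\}$, or if $\sum_{r\neq s}\|P_r(\I-P_s)\|_{\mathrm{op}}^2<1$.
\end{corollary}

The case $M_s=V$ is \cite[Thm.~2.6]{GL}. For two inputs with $\dim M_2\le\dim M_1$, the condition $M_1^\perp\cap M_2=\{0\}$ holds whenever the two subspaces are in general position, however many pure modes there are. The strict inequality in \eqref{eq:angle} cannot be relaxed: equality holds in Example~\ref{ex:threshold} with $N=2$. Proposition~\ref{prop:two} gives a class of inputs for which the criterion is also necessary.

\subsection{Stability and thermal inputs}

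Let $\sH:=\sum_jR_j^2$. For states with finite second moments, set
\[
d(\sigma,\sigma'):=\|\sigma-\sigma'\|_1+|\Tr(\sH\sigma)-\Tr(\sH\sigma')|.
\]

\begin{theorem}[Quantitative Gaussian rigidity]\label{thm:stab}
Suppose that $K_r=\{0\}$ for some $r\in[N]$. There are $C,\theta>0$, depending only on the Gaussian inputs, the weights and $\tau$, such that the following hold.
\begin{itemize}
\item[(a)] Every state $\rho$ satisfies $\|\rho-\overline\rho\|_1\le C\bigl(\cF(\rho)-\cF(\overline\rho)\bigr)^\theta$.
\item[(b)] If $\widetilde\sigma_1,\dots,\widetilde\sigma_N$ are arbitrary states with finite second moments, then each of their barycenters $\widetilde\rho$, with the same weights, satisfies
\[
\|\widetilde\rho-\overline\rho\|_1\le C\max_{s\in[N]}d(\widetilde\sigma_s,\sigma_s)^\theta .
\]
\end{itemize}
\end{theorem}

Each estimate implies uniqueness, so the hypothesis is necessary. We do not determine the best exponent. For $\tau=+1$ it can be arbitrarily small even for two faithful inputs (Proposition~\ref{prop:exponent}).

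\medskip\noindent
\textbf{Products of thermal states.} Let $\vartheta_n$ be the centered one-mode Gaussian state with covariance $(n+\frac12)\I_2$, where $n\ge0$. Put
\[
c_{+1}(x,n):=\sqrt{xn},\qquad c_{-1}(x,n):=\sqrt{xn+\min\{x,n\}}.
\]

\begin{corollary}[Classification for thermal products]\label{cor:thermal}
Let $\sigma_s=\bigotimes_{j=1}^m\vartheta_{n_{sj}}$. Let $\overline n_j$ be the unique minimizer of $x-2\sum_s\alpha_sc_\tau(x,n_{sj})$ over $x\ge0$, and set
\[
I_{+1}:=\{j:\overline n_j>0\},\qquad I_{-1}:=\{j:\overline n_j\ne n_{sj}\text{ for all }s\in[N]\}.
\]
Then $K_s$ is spanned by the modes $j\in I_\tau$ with $n_{sj}=0$. Hence the barycenter is unique if and only if there is an $s$ with $n_{sj}>0$ for all $j\in I_\tau$.
\end{corollary}

\section{Preliminaries}\label{sec:prelim}

\subsection{Couplings and the covariance reduction}

We use the following standard facts; see \cite[Chap.~12]{Holevo}. A state of an irreducible Weyl system with commutation matrix $\Theta$ is determined by its characteristic function. If it has finite second moments, its covariance satisfies $\Sigma+\frac i2\Theta\succeq0$. Conversely, every such $\Sigma$, together with any mean $\mm$, defines a Gaussian state with characteristic function $\exp(i\mm\cdot z-\frac12z^\top\Sigma z)$. For the bipartite system, $\Theta=\Omega\oplus\tau\Omega$. For both signs, $\pi\in\Gamma_\tau(\rho,\sigma)$ if and only if $\chi_\pi(\cdot,0)=\chi_\rho$ and $\chi_\pi(0,\cdot)=\chi_\sigma$.

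\begin{proposition}[{\cite[Thm.~2.1, Secs.~4 and 5.1]{GL}}]\label{prop:GL}
Let $\sigma_s$ be states, not necessarily Gaussian, with finite second moments, means $\mm_s$ and covariances $\Sigma_s$. Then barycenters exist, the infimum defining $\QW^2_{2,\tau}(\rho,\sigma_s)$ is attained when it is finite, and
\begin{equation}\label{eq:coercive}
\cF(\rho)\ge\tfrac34\Tr(\sH\rho)-3\sum_s\alpha_s\Tr(\sH\sigma_s).
\end{equation}
If $\rho$ has finite second moments and $\pi_s\in\Gamma_\tau(\rho,\sigma_s)$ has cross-covariance $A_s$, then $\bX=(\Sigma_\rho,A_1,\dots,A_N)$ is feasible for \eqref{eq:sdp}, and
\begin{equation}\label{eq:cost}
\sum_s\alpha_s\Tr(C^{(\tau)}\pi_s)=J(\bX)+|\mm_\rho-\overline\mm|^2+\sum_s\alpha_s|\mm_s-\overline\mm|^2 .
\end{equation}
\end{proposition}

Feasibility gives $2\Tr A_s\le\frac12\Tr\Sigma+2\Tr\Sigma_s$, so $J(\bX)\ge\frac12\Tr\Sigma-\sum_s\alpha_s\Tr\Sigma_s$. Hence the feasible sublevel sets of $J$ are compact, and $\cO$ is nonempty, compact and convex.

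For Gaussian inputs, every feasible tuple is realized by Gaussian couplings. By \eqref{eq:cost}, a state $\rho$ is therefore a barycenter with optimal couplings $\pi_s$ if and only if it has finite second moments, $\mm_\rho=\overline\mm$ and $\bX\in\cO$.

If $\bX\in\cO$, then $\frac12(\bX+\overline\bX)\in\cO$, and the range of $G_s$ at this midpoint is $\Ran G_s(\bX)+\Ran G_s(\overline\bX)$. Maximality thus gives
\begin{equation}\label{eq:range}
\Ran G_s(\bX)\subset\Ran G_s(\overline\bX),\qquad\bX\in\cO,\ s\in[N].
\end{equation}

\subsection{The support of a Gaussian state}

The next lemma is a form of the vacuum factorization in \cite[Prop.~5.20]{GL} that allows for an error term.

\begin{lemma}[Support and mixed subspace]\label{lem:support}
Let $\gamma$ be a Gaussian state of an $n$-mode system with commutation matrix $\Theta$, and let $\Pi$ be its support projection. Put $G:=\Sigma_\gamma+\frac i2\Theta$ and $\cM:=\R^{2n}\cap\Ran G$.
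\begin{itemize}
\item[(a)] We have $\rank G=n+\frac12\dim\cM$. The state $\gamma$ is faithful if and only if $\cM=\R^{2n}$, and pure if and only if $\cM=\{0\}$.
\item[(b)] If $B=\Pi B\Pi$ is trace class, then $\chi_B/\chi_\gamma$ is invariant under translations by $\cM^\perp$.
\item[(c)] There is a matrix $D\succeq0$ with $DG=0$ such that every state $\pi$ with finite second moments satisfies
\[
\Tr\bigl((\I-\Pi)\pi\bigr)\le\Tr\bigl[D(\Sigma_\pi+\tfrac i2\Theta)\bigr]+(\mm_\pi-\mm_\gamma)^\top D(\mm_\pi-\mm_\gamma).
\]
\end{itemize}
\end{lemma}

\begin{proof}
By the theorems of Williamson and Stone--von Neumann, the canonical observables can be written as $\mathbf R=\mm_\gamma+S\mathbf R'$, where $S$ is real and invertible and $\mathbf R'$ are standard canonical observables in which
\[
\gamma=|0\rangle\langle0|^{\otimes q}\otimes\gamma'
\]
with $\gamma'$ a faithful product of thermal states. Thus $\Pi=|0\rangle\langle0|^{\otimes q}\otimes\I$.

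The matrix $S^{-1}GS^{-\top}$ is block diagonal. Its first $q$ blocks equal $\frac12\smat{1&i\\-1\cdot i&1}$, which has rank one and has no nonzero real vector in its range. The other blocks are positive definite. Hence $\rank G=2n-q$ and $\cM=S(\{0\}\oplus\R^{2(n-q)})$, which gives (a).

In (b) we have $B=|0\rangle\langle0|^{\otimes q}\otimes B'$. So $\chi_B(z)/\chi_\gamma(z)$ depends only on the last $2(n-q)$ coordinates of $S^\top z$, and these vanish for $z\in\cM^\perp$.

For (c), write the annihilation operators of the vacuum modes as $a_j=v_j^\top(\mathbf R-\mm_\gamma)$ with $v_j\in\C^{2n}$, and set $D:=\sum_{j\le q}v_jv_j^\dagger$. The right-hand side in (c) is the expectation in $\pi$ of $\sum_{j\le q}a_j^\dagger a_j\ge\I-\Pi$. It vanishes for $\pi=\gamma$, so $\Tr(DG)=0$ and hence $DG=0$.
\end{proof}

For $\gamma=\overline\pi_s$ we have $G=G_s(\overline\bX)$ and $\cM=\cM_s$. We denote the corresponding projection and matrix by $\Pi_s$ and $D_s$. By \eqref{eq:range},
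\begin{equation}\label{eq:DG}
D_sG_s(\bX)=0,\qquad\bX\in\cO .
\end{equation}

We also use the gentle measurement estimate (cf.~\cite{Winter}). For a state $\pi$ and a contraction $U$, H\"older's inequality applied to $\pi-U\pi U^\dagger=(\I-U)\pi+U\pi(\I-U)^\dagger$ gives
\begin{equation}\label{eq:gentle}
\|\pi-U\pi U^\dagger\|_1\le2\|(\I-U)\pi^{1/2}\|_2 .
\end{equation}
If $U$ is an orthogonal projection, the right-hand side equals $2\sqrt{\Tr((\I-U)\pi)}$.

\section{Gaussian 2-QW barycenters: classification and uniqueness}\label{sec:class}

\subsection{Covariance duality without faithfulness}

We first remove the directions in which the constraints of \eqref{eq:sdp} are singular at every feasible point. This is one step of facial reduction in the sense of Borwein and Wolkowicz~\cite{BW}.

\begin{proposition}[The matrices $T_s$]\label{prop:T}
There are real symmetric matrices $T_s\succeq0$ satisfying \eqref{eq:T}. Consequently,
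\begin{equation}\label{eq:K}
K_s=L\cap\ker T_s,\qquad K_s^\perp=\Ran T_s+L_1^\perp+\dots+L_N^\perp,
\end{equation}
and
\begin{equation}\label{eq:perp}
(T_s\zeta,-\zeta)\in\cM_s^\perp\quad(\zeta\in V),\qquad(\eta,0)\in\cM_s^\perp\quad(\eta\in L_s^\perp).
\end{equation}
\end{proposition}

\begin{proof}
Put $\Sigma_s^\tau:=\Sigma_s+\frac{i\tau}2\Omega$. By complex conjugation, $V\cap\Ran\Sigma_s^\tau=M_s$ for both signs. If $G_s(\bX)\succeq0$, then the columns of $A_s^\top$ lie in $\Ran\Sigma_s^\tau$. They are real, so they lie in $M_s$. Thus all feasible tuples belong to the linear space
\[
\mathcal X:=\{\bX:A_s=A_sP_s\text{ for all }s\in[N]\}.
\]
For $\bX\in\mathcal X$, the Hermitian matrix $G_s(\bX)$ has range in $\mathcal E_s:=\C^{2m}\oplus\Ran\Sigma_s^\tau$, so we may regard it as an operator on $\mathcal E_s$. At $\bX=(\I,0,\dots,0)$ these operators are positive definite.

Slater's theorem \cite[Sec.~5.9]{BV} now gives Hermitian matrices $Z_s\succeq0$, supported on $\mathcal E_s$, such that $J(\bX)-\sum_s\alpha_s\Tr(Z_sG_s(\bX))$ has infimum $J_{\min}$ over $\mathcal X$. An affine function bounded below is constant, so
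\begin{equation}\label{eq:certificate}
J(\bX)-J_{\min}=\sum_s\alpha_s\Tr\bigl(Z_sG_s(\bX)\bigr),\qquad\bX\in\mathcal X .
\end{equation}
Write the entrywise real part of $Z_s$ as
\[
\operatorname{Re}Z_s=\begin{pmatrix}T_s&-B_s\\-B_s^\top&Y_s\end{pmatrix}\succeq0 .
\]
Comparing the terms linear in $\Sigma$ in \eqref{eq:certificate} gives $\sum_s\alpha_sT_s=\I$. Comparing the terms linear in $A_s$ gives $\Tr(B_s^\top AP_s)=\Tr(AP_s)$ for every real matrix $A$. Hence
\[
P_sB_s^\top=P_s=B_sP_s .
\]

At $\overline\bX$, the summands in \eqref{eq:certificate} are nonnegative and add up to zero, so $Z_sG_s(\overline\bX)=0$. Let $(x,y)\in\cM_s$. Then $(x,y)\in\mathcal E_s$, so $y\in M_s$. Also $Z_s$ annihilates the real vector $(x,y)$, and hence so does $\operatorname{Re}Z_s$. The first block row gives $T_sx=B_sy=y$. This proves the second and third assertions in \eqref{eq:T}.

If $T_sx=0$, positivity of $\operatorname{Re}Z_s$ forces $B_s^\top x=0$, so $P_sx=P_sB_s^\top x=0$. This proves the fourth assertion. Finally, \eqref{eq:K} and \eqref{eq:perp} follow from the description of $\cM_s$ and the symmetry of $T_s$.
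\end{proof}

\subsection{Description of all barycenters}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $T_s$ from Proposition~\ref{prop:T}.

\emph{Necessity.} Let $\rho$ be a barycenter and let $\pi_s$ be any optimal couplings. Then $\pi_s$ and $\overline\pi_s$ have the same mean, and the covariance tuple belongs to $\cO$. By \eqref{eq:DG} and Lemma~\ref{lem:support}(c), $\pi_s=\Pi_s\pi_s\Pi_s$. By Lemma~\ref{lem:support}(b), the function $h_s:=\chi_{\pi_s}/\chi_{\overline\pi_s}$ is invariant under translations by $\cM_s^\perp$. The marginal conditions read
\begin{equation}\label{eq:h}
h_s(\xi,0)=g(\xi),\qquad h_s(0,\zeta)=1 .
\end{equation}
The first inclusion in \eqref{eq:perp} gives $h_s(\xi,\zeta)=g(\xi+T_s\zeta)$. This proves (b) and shows that $\pi_s$ is determined by $\rho$. Taking $\xi=0$ proves (a). The second inclusion shows that $g$ is invariant under each $L_s^\perp$, hence under their sum $L^\perp$.

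\emph{Sufficiency.} Assume (a) and (b), and let $\pi_s$ be the state in (b). Setting $\zeta=0$ and $\xi=0$ in turn shows that $\pi_s\in\Gamma_\tau(\rho,\sigma_s)$.

We check that $\rho$ has finite second moments. The observable $u\cdot\mathbf R$ has a finite second moment in $\rho$ if and only if $\|(\I-e^{itu\cdot\mathbf R})\rho^{1/2}\|_2=O(t)$ as $t\to0$. By the Weyl relations, such vectors $u$ form a subspace of $V$. By (a) it contains every $\Ran T_s$, and these ranges span $V$ because $\sum_s\alpha_sT_s=\I$.

With $b:=\mm_\rho-\overline\mm$ and $\Delta:=\Sigma_\rho-\overline\Sigma$, we therefore have
\[
\log g(\xi)=ib\cdot\xi-\tfrac12\xi^\top\Delta\xi+o(|\xi|^2).
\]
By (a), $b=0$ and the quadratic form $\Delta$ vanishes on each $\Ran T_s$. In particular $\Tr(\Delta T_s)=0$. By (b), the cross-covariance of $\pi_s$ is $\overline A_s+\Delta T_s$. The covariance tuple $\bX$ of these couplings thus satisfies
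\[
J(\bX)-J(\overline\bX)=\Tr\Delta-2\sum_s\alpha_s\Tr(\Delta T_s)=-\sum_s\alpha_s\Tr(\Delta T_s)=0 .
\]
Hence $\rho$ is a barycenter.
\end{proof}

\subsection{Common classical noise and the uniqueness criterion}

Let $P_L$ be the orthogonal projection onto $L$. For a measure or an integrable function $\nu$ on $L$, write $\widehat\nu(\xi):=\int_Le^{i\xi\cdot x}\,\nu(dx)$, $\xi\in V$.

\begin{proposition}[Construction of barycenters]\label{prop:noise}
Suppose that $0\ne v_s\in K_s$ for every $s\in[N]$. There is $\varepsilon>0$ with the following property. For every real $\phi\in C_c^\infty(L)$ and all sufficiently small real $\lambda$, there is a barycenter $\rho$ with
\begin{equation}\label{eq:g}
\frac{\chi_\rho(\xi)}{\chi_{\overline\rho}(\xi)}=1+\lambda(-i)^Ne^{\varepsilon|P_L\xi|^2/2}\,\widehat\phi(\xi)\prod_{s=1}^N(v_s\cdot\xi).
\end{equation}
\end{proposition}

\begin{proof}
Define $E_s:V\to V\oplus V$ by $E_sx:=(P_Lx,T_sP_Lx)$. Its range lies in $\cM_s\subset\Ran G_s(\overline\bX)$. We can therefore choose $\varepsilon>0$ such that
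\[
G_s(\overline\bX)-\varepsilon E_sE_s^\top\succeq0,\qquad s\in[N].
\]
The matrix $E_sE_s^\top$ is real, and $E_s^\top(\xi,\zeta)=P_L(\xi+T_s\zeta)$. Hence there is a Gaussian state $\pi_s^0$ with
\[
\chi_{\pi_s^0}(\xi,\zeta)=\chi_{\overline\pi_s}(\xi,\zeta)\,e^{\varepsilon|P_L(\xi+T_s\zeta)|^2/2}.
\]

Let $p_\varepsilon$ be the centered Gaussian density on $L$ with covariance $\varepsilon\I$, and set
\[
\nu:=p_\varepsilon+\lambda\,\partial_{v_1}\cdots\partial_{v_N}\phi .
\]
The perturbation is bounded, compactly supported and has integral zero. So $\nu$ is a probability density for small $\lambda$.

Let $\pi_s$ be the mixture of the Weyl displacements of $\pi_s^0$ by $E_sx$, where $x$ has law $\nu$. This operation multiplies the characteristic function by $\widehat\nu(\xi+T_s\zeta)$. Thus
\[
\chi_{\pi_s}(\xi,\zeta)=\chi_{\overline\pi_s}(\xi,\zeta)\,g(\xi+T_s\zeta),\qquad g(\xi):=e^{\varepsilon|P_L\xi|^2/2}\,\widehat\nu(\xi).
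\]
All the states $\pi_s$ have the same first marginal $\rho$, with $\chi_\rho=g\chi_{\overline\rho}$. Integration by parts shows that $g$ is the right-hand side of \eqref{eq:g}. Since $T_sv_s=0$, we have $g=1$ on $\Ran T_s$. Theorem~\ref{thm:all} shows that $\rho$ is a barycenter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho\in\Bary$. By Theorem~\ref{thm:all}, the ratio $\chi_\rho/\chi_{\overline\rho}$ equals one on $\Ran T_s+L^\perp$, which is $K_s^\perp$ by \eqref{eq:K}. Conversely, suppose that $\xi$ lies in no $K_s^\perp$. Choose $v_s\in K_s$ with $v_s\cdot\xi\ne0$, and choose $\phi$ with $\widehat\phi(\xi)\ne0$. Proposition~\ref{prop:noise} gives a barycenter with $\chi_\rho(\xi)\ne\chi_{\overline\rho}(\xi)$. This proves \eqref{eq:locus}.

It follows that (iii) implies (i). Since $\overline\rho$ is a Gaussian barycenter, (i) implies (ii).

Suppose that (iii) fails, and fix $0\ne v_s\in K_s$ for each $s$. For $k\ge N$, apply Proposition~\ref{prop:noise} with $\lambda\neq0$ and $\phi=\partial_{v_1}^{k-N}\phi_0$, where $\int\phi_0=1$. The resulting barycenter $\rho_k$ has a smooth characteristic function, and
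\[
\chi_{\rho_k}(\xi)-\chi_{\overline\rho}(\xi)=\lambda(-i)^k(v_1\cdot\xi)^{k-N}\prod_{s=1}^N(v_s\cdot\xi)+O(|\xi|^{k+1}).
\]
This proves the assertion on moments and shows that the operators $\rho_k-\overline\rho$ are linearly independent. For $k\ge3$, the state $\rho_k\neq\overline\rho$ has the mean and covariance of $\overline\rho$, so it is not Gaussian. Hence (ii) fails.

If $N=2$, then $\rho_2$ has mean $\overline\mm$ and a covariance different from $\overline\Sigma$. This covariance is the first component of a tuple in $\cO$, so it defines a second Gaussian barycenter.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inputs}]
Let $x\in K_s$, and put $y_r:=\alpha_rT_rx$. By \eqref{eq:T} and \eqref{eq:K}, we have $y_r\in M_r$, $y_s=0$, $x=\sum_ry_r$ and $x\in M_s^\perp$. Thus $x\in M_s^\perp\cap\sum_{r\ne s}M_r$.

Since $0\preceq\alpha_rT_r\preceq\I$, we have $|y_r|^2\le x\cdot y_r$. Therefore
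\[
x\cdot y_r=P_rx\cdot y_r\le|P_rx|\,(x\cdot y_r)^{1/2},
\]
so $x\cdot y_r\le|P_rx|^2$. Summing over $r\ne s$ gives $|x|^2\le\sum_{r\ne s}|P_rx|^2$. By \eqref{eq:angle}, $x=0$. Hence $K_s=\{0\}$ and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Stability of Gaussian rigidity}\label{sec:stab}

\subsection{H\"older estimates in trace norm}

The proof repeats the necessity argument of Theorem~\ref{thm:all} with error terms. The error in the characteristic function grows like $e^{b|\xi|^2}$, and Lemma~\ref{lem:chi} turns such a bound into a power-law bound in trace norm.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Constants may change from line to line.

(a) By uniqueness, and since trace distances are at most $2$, we may assume that $\epsilon:=\cF(\rho)-\cF(\overline\rho)\in(0,1]$. Let $\pi_s$ be optimal couplings of $\rho$ and $\sigma_s$, with covariance tuple $\bX$. By \eqref{eq:cost},
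\[
J(\bX)-J_{\min}+|\mm_\rho-\overline\mm|^2=\epsilon .
\]
We use the \L ojasiewicz inequality \cite[Cor.~2.6.7]{BCR}: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_1^{-1}(0)\subset f_2^{-1}(0)$, then $|f_2|^p\le C|f_1|$ for some integer $p\ge1$. Apply it to $f_1=J-J_{\min}$ and $f_2=\operatorname{dist}(\cdot,\cO)$ on the feasible tuples with $J\le J_{\min}+1$. It gives $\operatorname{dist}(\bX,\cO)\le C\epsilon^{1/p}$.

By \eqref{eq:DG}, the affine function $\Tr(D_sG_s(\cdot))$ vanishes on $\cO$. Lemma~\ref{lem:support}(c) and \eqref{eq:gentle} therefore yield
\[
\|\pi_s-\Pi_s\pi_s\Pi_s\|_1\le\delta:=C\epsilon^{1/(2p)}.
\]
Let $h_s:=\chi_{\pi_s}/\chi_{\overline\pi_s}$ and $g:=\chi_\rho/\chi_{\overline\rho}$, so that \eqref{eq:h} holds. We have $|\chi_{\overline\pi_s}(z)|\ge e^{-C|z|^2}$. Applying Lemma~\ref{lem:support}(b) to $\Pi_s\pi_s\Pi_s$, we obtain
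\begin{equation}\label{eq:almost}
|h_s(z)-h_s(z')|\le\delta\bigl(e^{C|z|^2}+e^{C|z'|^2}\bigr)\qquad\text{whenever }z-z'\in\cM_s^\perp .
\end{equation}

Since $K_r=\{0\}$, \eqref{eq:K} lets us write every $\xi\in V$ as
\[
\xi=T_r\zeta+\eta_1+\dots+\eta_N,\qquad\eta_s\in L_s^\perp,
\]
with $\zeta$ and $\eta_s$ depending linearly on $\xi$. Put $\xi_0:=T_r\zeta$ and $\xi_s:=\xi_{s-1}+\eta_s$. By \eqref{eq:h},
\[
g(\xi)-1=\bigl[h_r(\xi_0,0)-h_r(0,\zeta)\bigr]+\sum_{s=1}^N\bigl[h_s(\xi_s,0)-h_s(\xi_{s-1},0)\bigr].
\]
By \eqref{eq:perp}, the estimate \eqref{eq:almost} applies to every bracket. Hence $|\chi_\rho(\xi)-\chi_{\overline\rho}(\xi)|\le C\delta e^{C|\xi|^2}$, and Lemma~\ref{lem:chi} proves (a).

(b) We may assume that $d:=\max_sd(\widetilde\sigma_s,\sigma_s)\le1$. Let $\widetilde\cF$ be the functional \eqref{eq:F} for the perturbed inputs. By Lemma~\ref{lem:cont},
\[
\widetilde\cF(\widetilde\rho)\le\widetilde\cF(\overline\rho)\le\cF(\overline\rho)+Cd^{1/8}.
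\]
Then \eqref{eq:coercive} gives $\Tr(\sH\widetilde\rho)\le C$. A second application of Lemma~\ref{lem:cont} gives $\cF(\widetilde\rho)\le\cF(\overline\rho)+Cd^{1/8}$. Now apply (a), and replace $\theta$ by $\theta/8$ in both statements.
\end{proof}

\subsection{Dependence of the exponent on the inputs}

\begin{proposition}[No universal exponent]\label{prop:exponent}
Let $\tau=+1$, $\alpha_1=\alpha_2=\frac12$ and $0<\kappa<1$. Consider the faithful inputs
\[
\sigma_1=\vartheta_{(2-\kappa)^2}\otimes\vartheta_{\kappa^2},\qquad\sigma_2=\vartheta_{\kappa^2}\otimes\vartheta_{(2-\kappa)^2}.
\]
If Theorem~\ref{thm:stab}(b) holds with exponent $\theta$, then $\theta\le\log4/\log(1/\kappa)$.
\end{proposition}

\begin{proof}
We use mixtures of coherent states $|z\rangle$, $z\in\C^2$, as in \cite{GMP}. Let $S_1:=\operatorname{diag}(2-\kappa,\kappa)$ and $S_2:=\operatorname{diag}(\kappa,2-\kappa)$. For a probability measure $\nu$ on $\C^2$, set
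\[
\pi_s[\nu]:=\int|z\rangle\langle z|\otimes|S_sz\rangle\langle S_sz|\,\nu(dz).
\]
Let $\nu_0$ have density proportional to $e^{-|z|^2}$. Then $\pi_s[\nu_0]$ couples $\vartheta_1\otimes\vartheta_1$ with $\sigma_s$, and its cross-covariance is $S_s\otimes\I_2$. This is the optimal tuple \eqref{eq:product} below, so $\overline\rho=\vartheta_1\otimes\vartheta_1$.

For even $k\ge4$, let $\nu_k:=\bigl(1+\cos(k\arg z_1)\cos(k\arg z_2)\bigr)\nu_0$. Denote the marginals of $\pi_s[\nu_k]$ by $\widetilde\rho$ and $\widetilde\sigma_s$. The probability measures $\nu_k$ and $\nu_0$ have the same moments up to order two, and so do the corresponding couplings. By \eqref{eq:cost}, $\widetilde\rho$ is a barycenter of $\widetilde\sigma_1,\widetilde\sigma_2$.

Define the one-mode operators
\[
\Delta(t):=\frac1\pi\int_\C\cos(k\arg z)\,|tz\rangle\langle tz|\,e^{-|z|^2}\,d^2z,\qquad t>0,
\]
which satisfy $\|\Delta(t)\|_1\le1$. Then
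\[
\|\widetilde\rho-\overline\rho\|_1=\|\Delta(1)\|_1^2,\qquad d(\widetilde\sigma_s,\sigma_s)=\|\Delta(2-\kappa)\|_1\|\Delta(\kappa)\|_1 .
\]
Integration in polar coordinates shows that the only nonzero entries of $\Delta(t)$ in the Fock basis are
\[
\langle l+k|\Delta(t)|l\rangle=\langle l|\Delta(t)|l+k\rangle=\frac{t^{2l+k}}{2(1+t^2)^{l+k/2+1}}\cdot\frac{(l+k/2)!}{\sqrt{l!\,(l+k)!}},\qquad l\ge0 .
\]
The last fraction is at most one, so summing the entries gives $\|\Delta(t)\|_1\le t^k$. For $l=0$ that fraction equals $\binom k{k/2}^{-1/2}\ge2^{-k/2}$, so $\|\Delta(1)\|_1\ge2^{-k-2}$. The stability estimate thus requires $4^{-k-2}\le C\kappa^{k\theta}$. Let $k\to\infty$.
\end{proof}

\section{A case study: thermal and phase-invariant inputs}\label{sec:thermal}

\subsection{Products of thermal states}

By \cite[Prop.~5.28]{GL}, which for $\tau=-1$ is due to \cite{DPT},
\begin{equation}\label{eq:thermalcost}
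\QW^2_{2,\tau}(\vartheta_x,\vartheta_n)=2(x+n+1)-4c_\tau(x,n).
\end{equation}
By \cite[Cor.~2.8]{GL}, the one-mode inputs $\vartheta_{n_{1j}},\dots,\vartheta_{n_{Nj}}$ have a unique barycenter, and it is thermal. Hence $\overline n_j$ is well defined and this barycenter is $\vartheta_{\overline n_j}$.

\begin{proof}[Proof of Corollary~\ref{cor:thermal}]
\emph{One mode.} Drop the index $j$, fix $s$, and write $n:=n_s$ and $c:=c_\tau(\overline n,n)$. Take $\Sigma=(\overline n+\frac12)\I_2$ and $A_s=c\I_2$. On the two eigenspaces of $i\Omega$, the matrix $G_s$ acts as
\[
G^\pm=\begin{pmatrix}\overline n+\frac{1\pm1}2&c\\c&n+\frac{1\pm\tau}2\end{pmatrix}\succeq0 .
\]
The tuple is therefore feasible, and it is optimal by \eqref{eq:thermalcost}. It is the only optimizer, because the barycenter is unique and determines its optimal couplings (Theorem~\ref{thm:all}).

The two eigenspaces of $i\Omega$ are complex conjugate, and the matrices $G^\pm$ are real. Hence
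\[
\cM_s=W\otimes\R^2,\qquad W:=\R^2\cap\Ran G^+\cap\Ran G^- .
\]
For $\tau=+1$, we have $G^+\succ0$, and $W$ is spanned by $(\sqrt{\overline n},\sqrt n)$. If $\overline n=0$, then $n=0$, since $\cM_s$ is a graph by \eqref{eq:T}.

For $\tau=-1$ there are three cases.
\begin{itemize}
\item If $n<\overline n$, then $G^-\succ0$, and $W$ is spanned by $(\sqrt{\overline n+1},\sqrt n)$.
\item If $n>\overline n$, then $G^+\succ0$, and $W$ is spanned by $(\sqrt{\overline n},\sqrt{n+1})$. Here $\overline n>0$, again because $\cM_s$ is a graph.
\item If $n=\overline n$, then $G^+$ and $G^-$ have rank one and different ranges, so $W=\{0\}$.
\end{itemize}
For both signs, then, $L=\R^2$ if the mode belongs to $I_\tau$, and $L=\{0\}$ otherwise. When $L=\R^2$, we have $K_s=\R^2$ if $n_s=0$, and $K_s=\{0\}$ if $n_s>0$.

\emph{Several modes.} The objective $J$ is the sum of the one-mode objectives evaluated at the diagonal blocks, and compression to one mode preserves feasibility. Hence the direct sum
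\begin{equation}\label{eq:product}
\overline\Sigma=\bigoplus_{j=1}^m(\overline n_j+\tfrac12)\I_2,\qquad\overline A_s=\bigoplus_{j=1}^mc_\tau(\overline n_j,n_{sj})\I_2
\end{equation}
is optimal, and every optimizer has the same diagonal blocks. The range of a positive semidefinite matrix lies in the direct sum of the ranges of its diagonal blocks. Thus \eqref{eq:product} is maximal, and the spaces \eqref{eq:spaces} are the direct sums of the one-mode spaces. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{example}[A threshold, and nonuniqueness with a unique covariance]\label{ex:threshold}
Let $m=N\ge2$, $\alpha_s=1/N$ and $n>0$. Let $\sigma_s$ be the product state that is the vacuum on mode $s$ and $\vartheta_n$ on every other mode. With $\beta:=(N-1)/N$, elementary minimization gives
\[
\overline n_j=\beta^2n\quad(\tau=+1),\qquad\overline n_j=\min\{n,\beta^2(n+1)\}\quad(\tau=-1).
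\]
By Corollary~\ref{cor:thermal}, the barycenter is never unique for $\tau=+1$. For $\tau=-1$ it is unique if and only if
\[
n\le\frac{(N-1)^2}{2N-1}.
\]
The case $N=2$, $n=1$ is \cite[Ex.~5.31]{GL}; the threshold for $N=2$ is $n=\frac13$.

In the nonunique regime, $L=V$ and $K_s$ is the phase plane of mode $s$. By \eqref{eq:locus}, all barycenters have the same marginal on any $N-1$ modes. For $N\ge3$ they therefore share one covariance. There is then exactly one Gaussian barycenter, and $\cO$ is a single point by Theorem~\ref{thm:all}. Nevertheless $\Bary$ is infinite-dimensional. Since all moments of order less than $N$ are fixed, the bound $k\ge N$ in Theorem~\ref{thm:main} is optimal.
\end{example}

This nonuniqueness does not depend on the product structure of the inputs.

\begin{proposition}[Local necessity of faithfulness]
Fix a family in the nonunique regime of Example~\ref{ex:threshold}, with $N\ge3$. Every Gaussian family with the same weights and sufficiently close covariances has a unique barycenter if and only if one of its members is faithful.
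\end{proposition}

\begin{proof}
The spaces \eqref{eq:spaces} do not depend on the means, so consider centered Gaussian inputs with covariances $\Sigma_s^{(k)}\to\Sigma_s$. By Lemma~\ref{lem:chi}, they converge to $\sigma_s$ with respect to $d$. Lemma~\ref{lem:cont}, applied with $\rho=\overline\rho$, gives $\limsup_kJ_{\min}^{(k)}\le J_{\min}$. Maximal optimizers of the perturbed problems are therefore bounded, with all limit points in $\cO=\{\overline\bX\}$. So they converge to $\overline\bX$.

Rank is lower semicontinuous, so Lemma~\ref{lem:support}(a) gives $\dim\cM_s^{(k)}\ge\dim\cM_s=2m$ for large $k$. By \eqref{eq:T}, this forces $L^{(k)}=V$ and $\Ran T_s^{(k)}\subset M_s^{(k)}$. Together with the last inclusion in \eqref{eq:T}, we get $K_s^{(k)}=\ker T_s^{(k)}=(M_s^{(k)})^\perp$. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Two phase-invariant inputs}

\begin{proposition}[An exact criterion on the inputs]\label{prop:two}
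Let $\tau=+1$ and $N=2$, and suppose that $\Sigma_1$ and $\Sigma_2$ commute with $\Omega$. Then the barycenter is unique if and only if $M_1^\perp\cap M_2=\{0\}$ or $M_2^\perp\cap M_1=\{0\}$.
\end{proposition}

\begin{proof}
Sufficiency is Corollary~\ref{cor:inputs}. For necessity, let $\Omega'$ be $\Omega$ or $\Omega\oplus\Omega$, and let $\Sigma'$ be a real symmetric matrix commuting with $\Omega'$. On each eigenspace of $\Sigma'$, the matrix $i\Omega'$ has both eigenvalues $\pm1$. Thus $\Sigma'+\frac i2\Omega'\succeq0$ if and only if $\Sigma'\succeq\frac12\I$. The same decomposition shows that $\Xi_s:=\Sigma_s-\frac12\I\succeq0$ has range $M_s$.

Averaging over conjugation by $e^{t\Omega}$ gives an optimizer of \eqref{eq:sdp} whose components commute with $\Omega$. This optimizer satisfies
\[
\begin{pmatrix}\Sigma-\frac12\I&A_s\\A_s^\top&\Xi_s\end{pmatrix}\succeq0,\qquad s=1,2 .
\]
Conversely, these inequalities imply feasibility for any tuple. So every minimizer of $J$ subject to them belongs to $\cO$. Up to a constant, this restricted problem is the classical barycenter problem for the Gaussian measures $\mathcal N(0,\Xi_s)$. It is solved by the law of $\alpha_1Y_1+\alpha_2Y_2$, for any optimal classical coupling $(Y_1,Y_2)$ \cite{AC}.

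The possible cross-covariances of $(Y_1,Y_2)$ are $\Xi_1^{1/2}U\Xi_2^{1/2}$ with $\|U\|_{\mathrm{op}}\le1$. Optimality means that $U$ maximizes $\Tr(UB)$, where $B:=\Xi_2^{1/2}\Xi_1^{1/2}$. One maximizer is the transpose $U_0$ of the partial isometry in the polar decomposition of $B$.

If both intersections are nontrivial, choose unit vectors $w_1,w_2$ with
\[
0\ne u_1:=\Xi_1^{1/2}w_1\in M_2^\perp,\qquad0\ne u_2:=\Xi_2^{1/2}w_2\in M_1^\perp .
\]
Then $Bw_1=0$ and $B^\top w_2=0$, so $U_0+w_1w_2^\top$ is another maximizing contraction. The two barycenter covariances differ by $\alpha_1\alpha_2(u_1u_2^\top+u_2u_1^\top)\ne0$.
\end{proof}

\appendix

\section{From characteristic functions to trace norm}

\begin{lemma}\label{lem:chi}
Let $\gamma$ be a Gaussian state on $\cH$ and let $b>0$. There are $C,\theta>0$ such that, for every state $\rho$ and every $\delta>0$,
\[
|\chi_\rho(\xi)-\chi_\gamma(\xi)|\le\delta e^{b|\xi|^2}\text{ for all }\xi\in V\quad\Longrightarrow\quad\|\rho-\gamma\|_1\le C\delta^\theta .
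\]
\end{lemma}

\begin{proof}
We may assume that $\delta<1$. For one mode, $e^{i\xi\cdot\mathbf R}=e^{-|z|^2/2}e^{za^\dagger}e^{-\overline za}$ for some $z\in\C$ with $|z|^2=|\xi|^2/2$. Since $x^l/l!\le4^le^{x/4}$ for $x\geq0$, the Fock vectors satisfy
\[
\|e^{\pm\overline za}|k\rangle\|^2=\sum_{l=0}^k\binom kl\frac{|z|^{2l}}{l!}\le5^ke^{|z|^2/4}.
\]
Apply Cauchy--Schwarz and take the product over the modes. For multi-indices $\mathbf j,\mathbf k$, this gives
\[
|\langle\mathbf j|e^{i\xi\cdot\mathbf R}|\mathbf k\rangle|\le5^{(|\mathbf j|+|\mathbf k|)/2}e^{-|\xi|^2/8}.
\]
Let $\beta:=\min\{1,1/(16b)\}$. Interpolating the hypothesis with the trivial bound $2$ gives $|\chi_\rho-\chi_\gamma|\le2\delta^\beta e^{|\xi|^2/16}$. The Parseval identity $\Tr(A^\dagger B)=(2\pi)^{-m}\int\overline{\chi_A}\chi_B$ then yields
\[
|\langle\mathbf j|(\rho-\gamma)|\mathbf k\rangle|\le C\,5^{(|\mathbf j|+|\mathbf k|)/2}\delta^\beta .
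\]
Let $\Lambda_n$ be the projection onto total photon number at most $n$. Its rank is polynomial in $n$, so $\|\Lambda_n(\rho-\gamma)\Lambda_n\|_1\le C6^n\delta^\beta$.

The Husimi function of $\gamma$ is a Gaussian density. Hence, in each mode,
\[
\Tr\bigl(\gamma(a^\dagger a)^k\bigr)\le\Tr\bigl(\gamma\,a^k(a^\dagger)^k\bigr)\le C^kk! .
\]
It follows that $\Tr((\I-\Lambda_n)\gamma)\le Ce^{-cn}$ for some $c>0$. Since both states have trace one, also $\Tr((\I-\Lambda_n)\rho)\le C(e^{-cn}+6^n\delta^\beta)$. By \eqref{eq:gentle},
\[
\|\rho-\gamma\|_1\le C6^n\delta^\beta+C\bigl(e^{-cn}+6^n\delta^\beta\bigr)^{1/2}.
\]
Choose $n=\lfloor\beta\log(1/\delta)/(c+\log6)\rfloor$.
\end{proof}

\section{Continuity of the transport cost at a Gaussian input}

\begin{lemma}\label{lem:cont}
Let $\sigma$ be Gaussian. There is $C>0$ such that, for all states $\rho,\widetilde\sigma$ with finite second moments and $d:=d(\widetilde\sigma,\sigma)\le1$,
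\[
\bigl|\QW^2_{2,\tau}(\rho,\widetilde\sigma)-\QW^2_{2,\tau}(\rho,\sigma)\bigr|\le C\bigl(1+\Tr(\sH\rho)\bigr)d^{1/8}.
\]
\end{lemma}

\begin{proof}
Assume $d>0$. Let $(\sigma',\sigma'')$ be the pair $(\sigma,\widetilde\sigma)$ in either order, transposed if $\tau=-1$. Let $\pi'$ be a state with marginals $\rho,\sigma'$. It suffices to find a state $\pi''$ with marginals $\rho,\sigma''$ whose cost differs from that of $\pi'$ by at most the stated bound.

\emph{Correcting the marginal.} We follow the construction of Datta and Renner~\cite{DR}. The operator $\omega:=\sigma'+(\sigma''-\sigma')_+$ dominates both $\sigma'$ and $\sigma''$, and $\|\omega-\sigma''\|_1\le d$. Hence there is a contraction $U$ with $U\omega^{1/2}=(\sigma'')^{1/2}$. It satisfies $U\sigma'U^\dagger\le\sigma''$. By the Powers--St\o rmer inequality $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$ for $A,B\geq0$ \cite{PS},
\[
\|(\I-U)(\sigma')^{1/2}\|_2^2\le\|(\I-U)\omega^{1/2}\|_2^2=\|\omega^{1/2}-(\sigma'')^{1/2}\|_2^2\le d .
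\]
Put $\pi^0:=(\I\otimes U)\pi'(\I\otimes U)^\dagger$. By \eqref{eq:gentle}, $\|\pi^0-\pi'\|_1\le2\sqrt d$. The operators $\rho-\Tr_2\pi^0$ and $\sigma''-\Tr_1\pi^0$ are positive and have the same trace $t\le2\sqrt d$. Define
\[
\pi'':=\pi^0+t^{-1}(\rho-\Tr_2\pi^0)\otimes(\sigma''-\Tr_1\pi^0),
\]
omitting the last term if $t=0$. This state has the required marginals, and $\|\pi''-\pi'\|_1\le4\sqrt d$.

\emph{Comparing the costs.} Let $\mu_j'$ and $\mu_j''$ be the joint laws of the commuting observables $x=R_j\otimes\I$ and $y=\I\otimes R_j^{(\tau)}$ in $\pi'$ and $\pi''$. Then $\mu_j'-\mu_j''$ has total variation norm at most $4\sqrt d$. The two costs differ by at most
\[
d+2\sum_{j=1}^{2m}\Bigl|\int xy\,(\mu_j'-\mu_j'')(dx\,dy)\Bigr| .
\]
Let $\ell\ge1$. Subtracting the truncated second moments from the energy gives
\[
\sum_j\Tr\bigl(\widetilde\sigma R_j^2\mathbf 1_{|R_j|>\ell}\bigr)\le\sum_j\Tr\bigl(\sigma R_j^2\mathbf 1_{|R_j|>\ell}\bigr)+(1+2m\ell^2)d\le C(\ell^{-2}+\ell^2d),
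\]
where we used the finite fourth moments of $\sigma$.

Write $E:=\Tr(\sH\rho)$. By Cauchy--Schwarz, the region $|y|>\ell$ contributes at most $C\sqrt E\,(\ell^{-1}+\ell\sqrt d)$ to the integrals. By Cauchy--Schwarz with respect to $|\mu_j'-\mu_j''|\le\mu_j'+\mu_j''$, the region $|y|\le\ell$ contributes at most $C\sqrt E\,\ell\,d^{1/4}$. Take $\ell=d^{-1/8}$.
\end{proof}

\end{document}
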